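\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}

\title{\bf The price of sparsity for extremal invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what is lost when extremal invariant measures of a smooth discrete time system are computed from its subsystems. The state space is a compact product, the subsystems have the running intersection property, and the cost is a sum over the subsystems. Suppose the cost is nondegenerate: it is minimized on finitely many interior hyperbolic periodic orbits, with a smooth certificate of quadratic growth. Then one number, the defect, governs the loss. If it is negative, an exact sparse certificate exists. If it is positive, the best sparse certificate with Lipschitz constant $B$ has an error of order $1/\log B$. The defect is negative whenever the extremal measures are determined by their marginals. It is positive on an open set of costs for every expanding torus map with overlapping, non-nested subsystems. For polynomial data the sparse moment-sum-of-squares hierarchy becomes exact in the first case and never in the second. For expanding polynomial torus maps with positive defect, and for an explicit quadratic map of $[-1,1]^3$, its error at degree $d$ is of order $1/\log d$, although the dense hierarchy becomes exact. Finally, reaching inverse polynomial accuracy is NP-hard already for a star of two dimensional subsystems.
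\end{abstract}

\textbf{keywords:} Koopman operator, sparsity, subsystem, invariant measure, ergodic optimization, sum-of-squares, convergence rate

\section{Introduction}

Consider a map $f:X\to X$ of a compact set, its Koopman operator $Tg=g\circ f$, and a cost $G$. The smallest long time average of $G$ is
\begin{equation}\label{eq:pstar}
p^*=\min\Big\{\int_X G\,d\mu:\ \mu \text{ is an invariant probability measure}\Big\},
\end{equation}
and the minimizers are called extremal measures. An inequality $G+TV-V\geq\gamma$ certifies that $p^*\geq\gamma$. Such certificates give arbitrarily sharp bounds, and for polynomial data they can be found by the moment-sum-of-squares (moment-SOS) hierarchy \cite{KHM,TGD}. The size of this hierarchy confines it to low dimensions.

Schlosser and Korda \cite{SK}, building on \cite{SK2}, proposed to work with subsystems, that is, with groups of states that evolve autonomously. They glue compatible invariant measures of the subsystems, and they deduce that a sparse hierarchy, whose blocks involve one subsystem at a time, converges to $p^*$. Each level of the sparse hierarchy is far cheaper than the same level of the dense one. Whether anything is gained depends on the level that is needed, and this is not addressed in \cite{SK}. To our knowledge neither a rate nor a criterion for finite convergence has been available.

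In static polynomial optimization the corresponding question has a reassuring answer. The sparse hierarchy of \cite{Lasserre} can fail to be exact when the dense one is \cite{NQTZ}, but Korda, Magron and R\'ios-Zertuche \cite{KMR} proved that it converges at a polynomial rate. We show that this is false in the presence of dynamics, and we identify the reason.

We work in discrete time, on a product space covered by subsystems with the running intersection property. To each nondegenerate cost (Definition \ref{def:nondeg}) we attach a number, its defect. When the defect is negative, sparsity loses nothing. When it is positive, a sparse certificate of accuracy $\varepsilon$ needs a Lipschitz constant $\exp(\Theta(1/\varepsilon))$ (Theorem \ref{thm:main}). No assumption is made on the dynamics away from the optimal orbits. The defect is negative if the optimal marginals can be glued in only one way (Theorem \ref{thm:unique}). Thus existence of the gluing gives convergence, and its uniqueness gives exactness. The obstruction is an orbit which passes from one gluing to another, while each subsystem sees it return to where it started. For every expanding torus map with overlapping, non-nested subsystems this occurs on an open set of costs (Theorem \ref{thm:open}).

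In Section \ref{sec:comp} we transfer these results to the hierarchy of \cite{SK}. For nondegenerate polynomial costs it converges finitely if the defect is negative and is never exact if the defect is positive. For expanding polynomial torus maps the rate in the second case is exactly $1/\log d$, with no restriction on the size of the coefficients (Theorem \ref{thm:sos}). The same rate occurs for a quadratic map in three variables whose dense relaxation is exact at degree four (Theorem \ref{thm:example}). Unless P$=$NP, no other method is polynomial in both the number of subsystems and $1/\varepsilon$ (Theorem \ref{thm:np}).

In ergodic optimization exact certificates are known as sub-actions. The idea of studying them through their values on the optimal set comes from that field and from weak KAM theory; see \cite{GLT}, and see \cite{Bernard} for smooth subsolutions near hyperbolic periodic orbits. Our nondegeneracy condition is a dynamical counterpart of the optimality conditions used by Nie \cite{Nie}. It is also motivated by the theorem of Contreras \cite{Contreras} that, for expanding maps, generic Lipschitz costs are optimized on a periodic orbit.

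\section{Notations}

We write $\T=\R/\Z$ and use the flat metric on products of circles and Euclidean spaces. Smooth means $C^\infty$. The Lipschitz constant of $g$ is $\Lip(g)$, and $\|g\|_{C^2}$ is the maximum of $g$ and its first two derivatives, in absolute value, over the state space. The projection onto the states indexed by $I$ is $\Pi_I$, and a function $g$ of these states is identified with $g\circ\Pi_I$. We put $\Delta g:=Tg-g$, for the whole system as well as for subsystems. The positive constants $c,C$ may change from line to line. They depend only on the system, its decomposition and the cost.

\section{Setting and preliminary definitions}

Let $M=M_1\times\dots\times M_n$ and $X=X_1\times\dots\times X_n$, where for each $i$ either $M_i=X_i=\T$, or $M_i$ is a Euclidean space and $X_i\subset M_i$ is compact. Interiors are taken in $M$. Let $f:M\to M$ be smooth with $f(X)\subset X$. As in \cite{SK}, a set $I\subset\{1,\dots,n\}$ induces a \emph{subsystem} if $\Pi_I\circ f=f_I\circ\Pi_I$ for some map $f_I$. Its state space is $X_I:=\Pi_I(X)$. Unions and intersections of such sets again induce subsystems.

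\textbf{Assumption:} The sets $I_1,\dots,I_N$ induce subsystems, cover $\{1,\dots,n\}$ and have the running intersection property: for each $k\geq2$ there is $\pi(k)<k$ with
\[
S_k:=I_k\cap(I_1\cup\dots\cup I_{k-1})\subset I_{\pi(k)}.
\]

The edges $(k,\pi(k))$ form a tree with root $1$. Let $W_k$ be the union of the $I_l$ over $k$ and its descendants, and let $U_k$ be the union of the other $I_l$. The indices $l$ for which $I_l$ contains a given state form a subtree. Hence $U_k\cap W_k=S_k$.

\begin{remark}
Some such assumption is needed for gluing \cite{Vorobev}, although it is not stated in \cite[Theorem 1]{SK}. Take the identity on $[-1,1]^3$ and put the measure $\frac12(\delta_{(1,-1)}+\delta_{(-1,1)})$ on each of the three pairs of coordinates. These measures are invariant and compatible, but they have no common extension.
\end{remark}

\paragraph{Separable certificates}
A function is \emph{separable} if it has the form $\sum_k g_k$, where $g_k$ depends only on the states in $I_k$. We denote by $\Sep$ the space of such functions with smooth summands. The subsystem property gives $T\Sep\subset\Sep$. Throughout, the cost $G=\sum_kG_k$ belongs to $\Sep$.

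\begin{definition}
The error of separable certificates with Lipschitz bound $B$ is
\[
e(B):=\inf\Big\{\varepsilon:\ G+\Delta\sum_kv_k\geq p^*-\varepsilon \text{ on } X,\ \ v_k:X_{I_k}\to\R,\ \Lip(v_k)\leq B\Big\}.
\]
\end{definition}

The function $e$ is non-negative and non-increasing. A lower bound on it applies to every way of representing the $v_k$, be it by polynomials, grids or neural networks.

\paragraph{Nondegenerate costs}
A periodic orbit is hyperbolic if none of its multipliers has modulus one.

\begin{definition}\label{def:nondeg}
The cost $G$ is \emph{nondegenerate} if there are a finite union $K\neq\emptyset$ of hyperbolic periodic orbits in the interior of $X$ and a smooth function $V$, not necessarily separable, such that $G+\Delta V-p^*$ vanishes on $K$ and is at least $c\,\dist(\cdot,K)^2$ on $X$.
\end{definition}

In this case the extremal measures are the invariant probability measures on $K$. Let $P$ be a common period of the points of $K$, and put $K_k:=\Pi_{I_k}(K)$. The orbits in $K_k$ are hyperbolic for $f_{I_k}$, because $Df$ is block triangular. Choose smooth functions $\rho_k$ of the states in $I_k$ which equal $\dist(\cdot,K_k)^2$ near $K_k$ and are positive off $K_k$. Set $\rho:=\sum_k\rho_k\in\Sep$.

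\begin{definition}
The \emph{defect} of a nondegenerate cost is
\[
\eta(G):=\inf\{\eta\in\R:\ G+\Delta v-p^*\geq-\eta\rho \text{ on } X \text{ for some } v\in\Sep\}.
\]
\end{definition}

The sign of the defect does not depend on the choice of the $\rho_k$. We have $\eta(G+t\rho)=\eta(G)-t$ for $t\geq0$, so the defect vanishes at no more than one point of such a ray.

\section{Separable certificates induced by subsystems}

We begin with a bound that needs no nondegeneracy. For an integer $\tau\geq1$ put
\begin{equation}\label{eq:avg}
\A_\tau g:=\sum_{t=0}^{\tau-1}\Big(1-\frac{t+1}{\tau}\Big)T^tg,\qquad\text{so that}\qquad g+\Delta\A_\tau g=\frac1\tau\sum_{t=0}^{\tau-1}T^tg .
\end{equation}
Let $L\geq2$ be a Lipschitz constant for all the maps $f_{I_k}$ on $X_{I_k}$.

\begin{lemma}\label{lem:avg}
If $G+\Delta(v+u)\geq p^*$ with $v\in\Sep$ and $u$ bounded, then
\[
\limsup_{B\to\infty}e(B)\log B\leq2\|u\|_\infty\log L .
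\]
\end{lemma}

\begin{proof}
Put $F=G+\Delta v\in\Sep$. By (\ref{eq:avg}) and telescoping, $F+\Delta\A_\tau F\geq p^*-2\|u\|_\infty/\tau$. The summands of $v+\A_\tau F\in\Sep$ have Lipschitz constants at most $C_vL^\tau$, with $C_v$ independent of $\tau$. Take the largest $\tau$ with $C_vL^\tau\leq B$.
\end{proof}

\subsection{Construction of separable certificates from dense ones}

In this and the next subsection $G$ is nondegenerate. We first check that $\rho$ measures the distance to $K$.

\begin{lemma}\label{lem:join}
We have $K=\{x\in X:\Pi_{I_k}(x)\in K_k\text{ for all }k\}$. Consequently $\rho$ is comparable to $\dist(\cdot,K)^2$ on $X$, and there is $\kappa>0$ with
\begin{equation}\label{eq:kappa}
G+\Delta V-p^*\geq\kappa\rho .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $a,b\in K$ agree on $S_k$, and let $a',b'\in X$ arise from them by exchanging the coordinates in $W_k$. Since $U_k$ and $W_k$ induce subsystems, $a'$ and $b'$ are fixed by $f^P$. Since each $I_l$ lies in $U_k$ or in $W_k$,
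\[
G(f^ta')+G(f^tb')=G(f^ta)+G(f^tb)\qquad\text{for all }t .
\]
So the non-negative function $G+\Delta V-p^*$ sums to zero over $P$ steps of both new orbits, and $a',b'\in K$.

Now let $\Pi_{I_k}(x)\in K_k$ for all $k$. If $a\in K$ agrees with $x$ on $I_1\cup\dots\cup I_{k-1}\subset U_k$ and $b\in K$ agrees with $x$ on $I_k$, then $a'\in K$ agrees with $x$ on $I_1\cup\dots\cup I_k$. Induction gives $x\in K$. Finally, $\rho(x)=\sum_k|\Pi_{I_k}(x-a)|^2$ near $a\in K$, and comparability follows by compactness.
\end{proof}

Let $\E$ be the space of smooth functions, restricted to $X$, that vanish on $K$ together with their gradient. We have $T\E\subset\E$, and $|g|\leq C\|g\|_{C^2}\,\rho$ for $g\in\E$. We say that $u$ is \emph{separable on $K$} if it agrees on $K$ with an element of $\Sep$.

\begin{lemma}\label{lem:jets}
Let $g\in\Sep$ have mean zero along each orbit in $K$.
\begin{enumerate}
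\item There is $v\in\Sep$ with $g+\Delta v=0$ on $K$ and $\|v\|_{C^2}\leq C\max_K|g|$.
\item There is $v\in\Sep$ with $g+\Delta v\in\E$ and $\|v\|_{C^2}\leq C\|g\|_{C^2}$.
\item If $u$ is smooth and separable on $K$, and $g+\Delta u\in\E$, then $u\in\Sep+\E$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values on $K$ of elements of $\Sep$ form a finite dimensional space $J_0$, and their gradients on $K$ form a finite dimensional space $J_1$. Values and gradients of each summand can be prescribed independently on $K_k$. So every pair in $J_0\times J_1$ is realized by an element of $\Sep$, which we can choose to depend linearly on the pair. By (\ref{eq:avg}), realizing the values of $\A_Pg$ with zero gradient proves the first claim.

The operator $T$ acts on gradients on $K$ by $(T\omega)_a=Df(a)^T\omega_{f(a)}$. By hyperbolicity $T-\mathrm{Id}$ is invertible on the space of all families $(\omega_a)_{a\in K}$. It preserves $J_1$, so it maps $J_1$ onto itself. Hence the unique solution of
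\begin{equation}\label{eq:omega}
\nabla g+T\omega-\omega=0\quad\text{on }K
\end{equation}
lies in $J_1$. Realizing the values of $\A_Pg$ with the gradients $\omega$ proves the second claim. In the third claim $\nabla u$ solves (\ref{eq:omega}). So some element of $\Sep$ has the same values and gradients on $K$ as $u$.
\end{proof}

The second claim shows that $\eta(G)<\infty$. The next proposition says that the obstruction to separability lives entirely on the finite set $K$.

\begin{proposition}\label{prop:sep}
Let $u$ be smooth and separable on $K$, and let $G+\Delta u-p^*\geq-\eta\rho$ on $X$ for some $\eta\in\R$. Then $\eta(G)\leq\eta$.
\end{proposition}

\begin{proof}
The function $G+\Delta u-p^*+\eta\rho$ is non-negative and has mean zero along the orbits in $K$. So it vanishes on $K$, and it lies in $\E$ because $K$ is interior. By Lemma \ref{lem:jets}, $u=v+w$ with $v\in\Sep$ and $w\in\E$. Fix $\delta>0$ and put $F:=G+\Delta v-p^*+(\eta+\delta)\rho$. Then
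\begin{equation}\label{eq:Fw}
F\in\Sep\cap\E\qquad\text{and}\qquad F+\Delta w\geq\delta\rho .
\end{equation}
Give $\E$ the norm $\|g\|_\rho:=\sup_{X\setminus K}|g|/\rho$. The functions $g\in\E$ with $\inf_{X\setminus K}g/\rho>0$ form an open convex cone. It suffices to show that this cone meets the affine space $F+\Delta(\Sep\cap\E)$, since then $\eta(G)\leq\eta+\delta$.

Suppose it does not. The Hahn-Banach theorem gives a linear functional $\ell$ on $\E$ which is non-negative on non-negative functions and satisfies
\[
\ell(\rho)=1,\qquad\ell(F)\leq0,\qquad\ell(Tg)=\ell(g)\ \text{ for all }g\in\Sep\cap\E .
\]
The space $\Sep\cap\E$ is $T$-invariant and contains $\rho$ and $F$. Hence $\ell(T^t\rho)=1$ and $\ell(T^tF)\leq0$ for all $t$. From $|T^tw|\leq\|w\|_\rho T^t\rho$ we get $|\ell(T^tw)|\leq\|w\|_\rho$. Apply $\ell\circ T^t$ to (\ref{eq:Fw}) and sum over $0\leq t<\tau$. This gives $2\|w\|_\rho\geq\tau\delta$ for every $\tau$, a contradiction.
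\end{proof}

\begin{theorem}\label{thm:unique}
Let $G$ be nondegenerate. If no two distinct extremal measures have the same marginals on all of $X_{I_1},\dots,X_{I_N}$, then $\eta(G)<0$. In particular this holds if the extremal measure is unique.
\end{theorem}

\begin{proof}
Let $\mu_1,\dots,\mu_m$ be the uniform measures on the orbits in $K$. The map $g\mapsto(\int g\,d\mu_j)_j$ sends $\Sep$ onto $\R^m$. Otherwise a non-zero combination of the $\mu_j$ would annihilate $\Sep$, and adding a small multiple of it to $\frac1m\sum_j\mu_j$ would give a second extremal measure with the same marginals.

On $K$ we have $\Delta V=p^*-G=\Delta\A_PG$. So $V-\A_PG$ is constant along each orbit in $K$. By the first paragraph it agrees on $K$ with $\frac1P\sum_{t<P}T^tg$ for some $g\in\Sep$. Thus $V$ is separable on $K$, and (\ref{eq:kappa}) and Proposition \ref{prop:sep} give $\eta(G)\leq-\kappa$.
\end{proof}

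\begin{remark}
Let $N=2$, and let $K_1,K_2$ be single orbits of periods $P_1,P_2$ lying over an orbit of period $P_0$ in $X_{S_2}$. By Lemma \ref{lem:join}, $K$ consists of $\gcd(P_1,P_2)/P_0$ orbits. So the defect is negative unless the two subsystems have a common subharmonic response to their shared part.
\end{remark}

\subsection{The error of separable certificates}

A hyperbolic orbit lets a trajectory travel between distance $r$ and distance one in about $\log(1/r)$ steps. The next lemma uses this to turn a uniform error into an error that vanishes on $K$, at a logarithmic price. It does not involve sparsity, so it also applies to each subsystem with $K_k$ and $\rho_k$.

\begin{lemma}\label{lem:repair}
There are $C,r_0>0$ with the following property. Let $0<r<r_0$ and $\varepsilon>0$. Let $F$ be smooth, with $F=0$ on $K$, and with $F\geq-\varepsilon$ and $|D^2F|\leq\varepsilon/r^2$ on $X$. Then there is a smooth $w$ that vanishes on $K$ and satisfies
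\[
F+\Delta w\geq-C\varepsilon\log(1/r)\,\rho\quad\text{on }X .
\]
\end{lemma}

\begin{proof}
We first remove the gradient of $F$ on $K$. Taylor's formula at distance $r$ from $a\in K$ gives $|\nabla F(a)|\leq2\varepsilon/r$. So the solution $\omega$ of (\ref{eq:omega}) with $g=F$ satisfies $|\omega|\leq C\varepsilon/r$. Take a smooth cutoff $\chi$ supported in the unit ball and equal to one near the origin, and put
\[
w_1(x):=\sum_{a\in K}\langle\omega_a,x-a\rangle\,\chi\big((x-a)/r\big).
\]
Then $|D^jw_1|\leq C\varepsilon r^{-j}$ for $j=0,1,2$. The function $F+\Delta w_1$ lies in $\E$, is at least $-C\varepsilon$, and has second derivatives bounded by $C\varepsilon/r^2$. Therefore
\begin{equation}\label{eq:step1}
F+\Delta w_1\geq-C\varepsilon\min(1,\rho/r^2).
\end{equation}

Next let $A$ be the operator induced by $Df$ on the direct sum of the tangent spaces at the points of $K$. It has no eigenvalue of modulus one. Split a vector $z=z_u+z_s$ into its unstable and stable parts. The quadratic form
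\[
q(z):=\sum_{t\geq1}|A^{-t}z_u|^2-\sum_{t\geq0}|A^tz_s|^2
\]
satisfies $q(Az)-q(z)=|z_u|^2+|z_s|^2$. Let $Q$ be a smooth function equal to $q(x-a)$ near each $a\in K$, where $x-a$ is viewed as a tangent vector at $a$. On a fixed neighbourhood of $K$ we have $\Delta Q\geq c\rho$ and $|Q|,|TQ|\leq C\rho$. Put $w_2:=\operatorname{arsinh}(Q/r^2)$. On that neighbourhood the mean value theorem gives
\[
\Delta w_2\geq\frac{c\rho/r^2}{\sqrt{1+C^2\rho^2/r^4}}\geq c\min(1,\rho/r^2).
\]
Outside it $\rho\geq c$, while $|w_2|\leq C\log(1/r)$ on all of $X$. So
\[
\Delta w_2\geq c\min(1,\rho/r^2)-C\log(1/r)\,\rho\quad\text{on }X .
\]
In view of (\ref{eq:step1}), the function $w:=w_1+C'\varepsilon w_2$ has the required properties for a large constant $C'$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be nondegenerate.
\begin{enumerate}
\item If $\eta(G)<0$, then $e(B)=0$ for all large $B$.
\item If $\eta(G)=0$, then $e(B)=o(1/\log B)$.
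\item If $\eta(G)>0$, then $c/\log B\leq e(B)\leq C/\log B$ for all large $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim holds by definition. For the upper bounds let $\eta>\max(\eta(G),0)$, and take $v\in\Sep$ with $G+\Delta v-p^*\geq-\eta\rho$. Put $\theta:=\eta/(\eta+\kappa)$. A convex combination with (\ref{eq:kappa}) gives $G+\Delta((1-\theta)v+\theta V)\geq p^*$. By Lemma \ref{lem:avg},
\[
\limsup_{B\to\infty}e(B)\log B\leq2\theta\|V\|_\infty\log L .
\]
This is the upper bound in the third claim. Letting $\eta\to0$ proves the second claim.

For the lower bound let $B$ be large and $\varepsilon:=e(B)+1/B$. Take $v_k$ with $\Lip(v_k)\leq B$ and $G+\Delta\sum_kv_k\geq p^*-\varepsilon$. Extend each $v_k$ to $\Pi_{I_k}(M)$ with the same Lipschitz constant, and mollify it at scale $r:=B^{-2}$. This changes its values by at most $1/B$, and the second derivatives become at most $CB^3\leq C\varepsilon/r^2$. We obtain $v\in\Sep$ such that $F:=G+\Delta v-p^*\in\Sep$ satisfies
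\begin{equation}\label{eq:Fbounds}
F\geq-C\varepsilon,\qquad|D^2F|\leq C\varepsilon/r^2 .
\end{equation}
Since $F$ has mean zero along the orbits in $K$, we get $|F|\leq C\varepsilon$ on $K$. By the first claim of Lemma \ref{lem:jets} we can modify $v$ within $\Sep$ so that $F=0$ on $K$ and (\ref{eq:Fbounds}) persists.

Let $w$ be given by Lemma \ref{lem:repair}. It vanishes on $K$, so $v+w$ is separable on $K$. Proposition \ref{prop:sep} yields
\[
\eta(G)\leq C\,\big(e(B)+1/B\big)\log B ,
\]
which is the lower bound.
\end{proof}

\subsection{Open sets of costs with positive defect}

A smooth map of a torus is \emph{expanding} if $|Df^t(x)z|\geq c\lambda^t|z|$ for some $\lambda>1$. Its subsystems are then expanding, and so are its return maps to the fibres over periodic points of a subsystem. An expanding map of a torus of positive dimension is topologically conjugate to a linear one \cite{Shub}. Hence it is a covering of degree at least two, it has a fixed point, it has orbits of every large prime period, and some iterate maps a given non-empty open set onto the torus.

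\begin{theorem}\label{thm:open}
Let $X=\T^n$ and let $f$ be expanding. Suppose that the sets $I_k$ are not pairwise disjoint and that none of them contains another. Then $\Sep$ contains a non-empty $C^2$-open set of nondegenerate costs with positive defect.
\end{theorem}

\begin{proof}
Choose $k$ with $S:=S_k\neq\emptyset$, and write $I=I_{\pi(k)}$, $J=I_k$, $U=U_k$, $W=W_k$. Then $I\cap J=S$, and both $I\setminus S$ and $J\setminus S$ are non-empty. A prime will denote the projection to $X_{I\cup J}$.

\emph{Two orbits with the same marginals.} Let $p$ be a fixed point of $f_S$ and $P$ a large prime number. In $X_I$ and in $X_J$ choose points of exact period $P$ over $p$. Lift them to points $a\in X_U$ and $b\in X_W$ of period $P$, using fixed points of the return maps to the fibres. Let $O_j\subset X$ be the orbit of the point with coordinates $a$ in $U$ and $f_W^j(b)$ in $W$. Then $O_0'\neq O_1'$. On the other hand, each $O_j$ projects bijectively onto the orbit of $a$ and onto the orbit of $b$. So
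\begin{equation}\label{eq:blind}
\sum_{x\in O_0}v(x)=\sum_{x\in O_1}v(x)\qquad\text{for all }v\in\Sep .
\end{equation}
Put $K_l:=\Pi_{I_l}(O_0)$ and $K:=\{x:\Pi_{I_l}(x)\in K_l\text{ for all }l\}$, and define $\rho$ accordingly. The set $K$ is a finite union of repelling periodic orbits and contains every $O_j$. Moreover $K'=\bigcup_jO_j'$.

\emph{A connecting orbit.} Take $\xi_0\in O_1$. Since $f_S$ has degree at least two and $f$ maps fibres onto fibres, $\xi_0$ has a preimage $\xi_{-1}$ with $\Pi_S(\xi_{-1})\neq p$. Some iterated preimage of $\xi_{-1}$ lies close to $O_0$, and from there we follow the contracting inverse branches along $O_0$. This gives an orbit $(\xi_t)_{t\leq0}$ that approaches $O_0$ exponentially as $t\to-\infty$. The points $x_t:=\Pi_S(\xi_t)$ with $t<0$ are pairwise distinct and different from $p$, because $x_t$ first reaches $p$ after exactly $|t|$ steps. The set $\Gamma:=O_0\cup\{\xi_t:t<0\}$ is compact.

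\emph{The cost.} Let $\phi_I,\phi_J\geq0$ be smooth functions on $X_I,X_J$ with zero sets $\Pi_I(\Gamma)$ and $\Pi_J(\Gamma)$. Since $x_t$ determines $t$, the zero set of $\phi_I+\phi_J$ in $X_{I\cup J}$ is $\Gamma'\cup K'$. Let $V$ be smooth on $X_{I\cup J}$, equal to $0$ near $\Gamma'$ and to $1$ near $K'\setminus O_0'$. Let $\psi$ be smooth on $X_S$, equal to $1$ near $x_{-1}$ and to $0$ near $\{p\}\cup\{x_t:t\leq-2\}$. Then $\Delta V-\psi$ vanishes on a neighbourhood of $\Gamma'\cup K'$. So for a large $\beta$ the function $\Delta V-\psi+\beta(\phi_I+\phi_J)$ is non-negative. Put
\[
\Sigma:=\sum_{t<0}\rho(\xi_t)\in(0,\infty),\qquad\delta:=\frac1{2\Sigma},\qquad G:=-\psi+\beta(\phi_I+\phi_J)+\delta\rho\in\Sep .
\]
Then $G+\Delta V\geq\delta\rho$, and $G$ and $\Delta V$ vanish on $K$. So $G$ is nondegenerate with $p^*=0$.

Suppose $G+\Delta v\geq-\eta\rho$ with $v\in\Sep$. Then $\Delta v\geq0$ on $K$, so $v$ is constant on each $O_j$. By (\ref{eq:blind}) its values on $O_0$ and $O_1$ are equal. Hence $\Delta v$ sums to zero along $(\xi_t)_{t<0}$, while $G$ sums to $-1+\delta\Sigma=-\frac12$. This gives $\eta\Sigma\geq\frac12$, so $\eta(G)\geq\delta$.

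\emph{Openness.} Each $K_l$ is a single orbit, so any $g\in\Sep$ has the same mean $m$ along all orbits in $K$. By Lemma \ref{lem:jets} there is $v\in\Sep$ with $|g-m+\Delta v|\leq C\|g\|_{C^2}\,\rho$. If $C\|g\|_{C^2}\leq\delta/2$, then $G+g$ is nondegenerate with the same set $K$ and optimal value $m$, and $\eta(G+g)\geq\delta/2$.
\end{proof}

\section{Computational consequences for the sparse moment-sum-of-squares hierarchy}\label{sec:comp}

We now identify $\T$ with the unit circle in $\R^2$, described by the two inequalities $\pm(1-|x|^2)\geq0$.

\textbf{Assumption:} The maps $f_{I_k}$ and the costs $G_k$ are polynomial, and each $X_i$ is described by finitely many polynomial inequalities. A set $X_I$ is described by the inequalities of its factors together with a redundant ball constraint.

If $g_1,\dots,g_m\geq0$ is this description and $g_0=1$, let $\QQ_d(X_I)$ be the set of polynomials $\sum_j\sigma_jg_j$ where the $\sigma_j$ are sums of squares and $\deg(\sigma_jg_j)\leq d$. For functions $h_k$ of the states in $S_k$, with $h_1:=0$, write
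\[
H_k:=h_k-\sum_{l:\,\pi(l)=k}h_l,\qquad\text{so that}\qquad\sum_kH_k=0 .
\]
For even $d\geq\max_k\deg G_k$, the sparse relaxation of \cite[Section 5.2.1]{SK} in its dual form is
\begin{equation}\label{eq:sos}
s_d:=\sup\Big\{\sum_k\gamma_k:\ G_k+\Delta v_k+H_k-\gamma_k\in\QQ_d(X_{I_k})\text{ for }k=1,\dots,N\Big\}.
\end{equation}
Here $\gamma_k\in\R$, the $h_k$ are polynomials of degree at most $d$, and $v_k$ is a combination of the monomials $x^\alpha$ in the states of $I_k$ for which $x^\alpha$ and $x^\alpha\circ f$ have degree at most $d$. The $v_k$ are the multipliers for invariance and the $h_k$ are those for compatibility. The ball constraints make $1$ an interior point of $\QQ_d$, so there is no duality gap (compare \cite{JH}). The dense relaxation $p_d$ is the case $N=1$. Clearly $s_d\leq p^*$ and $p_d\leq p^*$.

\subsection{Finite and logarithmic convergence}

We use three known results.
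\begin{enumerate}
\item[(a)] \cite[Theorem 1.7]{BM}, after rescaling. There are a cube containing $X_I$ and a constant $C$ such that the following holds. If a polynomial $q$ of degree at most $D$, with $D\geq1$, satisfies $q\geq\delta>0$ on $X_I$ and $|q|\leq R$ on the cube, then $q\in\QQ_d(X_I)$ for $d\geq C(DR/\delta)^C$.
\item[(b)] \cite[Theorem 9.5.3]{Marshall}, see also \cite[Theorem 2.4]{Nie}. Let $q\geq0$ on $X_I$ be a polynomial whose zeros in $X_I$ are interior and have positive definite Hessian along $\Pi_I(M)$. Then $q\in\QQ_d(X_I)$ for some $d$. Here we use that the circle equations generate the ideal of $\Pi_I(M)$.
\item[(c)] The Ma\~n\'e-Conze-Guivarc'h lemma, see \cite{Bousch}. For an expanding torus map there is $C$ such that the following holds. If $F$ is Lipschitz and $\int F\,d\mu\geq\gamma$ for all invariant probability measures, then $F+\Delta u\geq\gamma$ for some $u$ with $\Lip(u)\leq C\,\Lip(F)$.
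\end{enumerate}

The first lemma is dynamic programming on the tree, as in \cite{GNS}.

\begin{lemma}\label{lem:tree}
Let $F_k:X_{I_k}\to\R$ satisfy $\Lip(F_k)\leq B$. Then there are $h_k:X_{S_k}\to\R$ with $\Lip(h_k)\leq NB$ and $\sum_k\min(F_k+H_k)=\min_X\sum_kF_k$.
\end{lemma}

\begin{proof}
For $k=N,\dots,2$ let $-h_k$ be the minimum of $F_k-\sum_{\pi(l)=k}h_l$ over the states in $I_k\setminus S_k$. Since $X$ is a product, the Lipschitz bound follows by induction. For $k\geq2$ the function $F_k+H_k$ is non-negative and has a zero over every point of $X_{S_k}$. So a minimizer of $F_1+H_1$ extends step by step to a point of $X$ at which all terms are minimal.
\end{proof}

Theorem \ref{thm:main} does not by itself bound the degree, since the coefficients in (\ref{eq:sos}) may be arbitrarily large. For this we prove a Bernstein inequality modulo the range of $\Delta$. Put
\[
\osc(h):=\sup\Big\{\int h\,d(m-m'):\ m,m'\text{ invariant probability measures}\Big\}.
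\]

\begin{lemma}\label{lem:bernstein}
For an expanding affine map of $\T^s$ there is $C$ such that every real trigonometric polynomial $h$ of degree at most $d$, with $d\geq2$, can be written as $h=\tilde h+\Delta w$ with $w$ continuous and $\Lip(\tilde h)\leq d^C\osc(h)$.
\end{lemma}

\begin{proof}
After moving a fixed point to the origin the map is $\theta\mapsto A\theta$. Let $\LL$ be the operator that averages over preimages, and let $e_\xi(\theta)=e^{2\pi i\langle\xi,\theta\rangle}$. Then $Te_\xi=e_{A^T\xi}$ and $\LL e_{A^T\xi}=e_\xi$, while $\LL e_\xi=0$ for $\xi\notin A^T\Z^s$. Every $\xi\neq0$ is uniquely of the form $(A^T)^j\xi_0$ with $\xi_0\in\Z^s\setminus A^T\Z^s$, and $|\xi_0|\leq C|\xi|$. Replacing each $e_\xi$ by $e_{\xi_0}$ gives $h=\mathrm{const}+g+\Delta w$, where $g$ is real, has degree at most $Cd$, and satisfies $\LL g=0$. We may assume $g\neq0$.

We test $g$ against an invariant measure of the type introduced by Keane \cite{Keane}. The operator
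\[
\LL_1\varphi:=\LL\Big(\Big(1+\frac{g}{2\|g\|_\infty}\Big)\varphi\Big)
\]
is positive and fixes the constants, so it has a stationary probability measure $m$. This measure is invariant because $\LL_1T\varphi=\varphi$. For $\varphi\geq0$ we have $\LL_1\varphi\geq\frac12\LL\varphi$. For some $j\leq C\log d$ the function $\LL^{j+1}(g^2)$ is the constant $\|g\|_{L^2}^2$. Hence
\[
2\|g\|_\infty\int g\,dm=\int\LL(g^2)\,dm=\int\LL_1^j\LL(g^2)\,dm\geq2^{-j}\|g\|_{L^2}^2\geq2^{-j}(Cd)^{-s}\|g\|_\infty^2 .
\]
Lebesgue measure is also invariant and gives $g$ mean zero. So $\|g\|_\infty\leq d^C\osc(h)$. The classical Bernstein inequality $\Lip(g)\leq Cd\|g\|_\infty$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:sos}
Under the assumptions of this section the following hold.
\begin{enumerate}
\item Suppose $G+\Delta u\geq p^*$ for some bounded $u$. Then $p^*-s_d\leq C/\log d$ for all large $d$. This applies if $G$ is nondegenerate, and to every $G$ if $f$ is an expanding torus map.
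\item If $G$ is nondegenerate, then $p_d=p^*$ for all large $d$. If moreover $\eta(G)<0$, then $s_d=p^*$ for all large $d$.
\item If $G$ is nondegenerate and $\eta(G)>0$, then $s_d<p^*$ for every $d$. If moreover $X=\T^n$ and $f$ is expanding, then $p^*-s_d\geq c/\log d$ for all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We combine polynomial approximation with (a), following the scheme of \cite{STL}. By Lemmas \ref{lem:avg} and \ref{lem:tree}, for large $B$ there are functions $v_k,h_k$ with Lipschitz constants $O(B)$ and
\[
\sum_k\min(G_k+\Delta v_k+H_k)\geq p^*-C/\log B .
\]
Adding constants to the $v_k,h_k$ does not change the left side, so we may assume that they are of size $O(B)$. Extend them to $O(B)$-Lipschitz functions on the ambient Euclidean spaces. By Jackson's theorem, replace them by polynomials of degree $O(B^2)$ that are within $1/B$ of them on a large fixed cube. We take this cube to contain the relevant projections of the cubes from (a) and of their images under the $f_{I_k}$. Put $\gamma_k:=\min(G_k+\Delta v_k+H_k)-1/B$. Then (a) applies with $D=O(B^2)$, $R=O(B)$ and $\delta=1/B$. So $s_d\geq p^*-C/\log B$ once $d\geq B^C$. For expanding maps the function $u$ is provided by (c).

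2. Let $\eta(G)<0$. Choose $\eta_0>0$ and smooth $v_k$ with $G+\Delta\sum_kv_k-p^*\geq\eta_0\rho$. The sum of the functions $F_k:=G_k+\Delta v_k-\eta_0\rho_k$ is at least $p^*$, and it equals $p^*$ on $K$. Lemma \ref{lem:tree} gives Lipschitz functions $h_k$ and numbers $\gamma_k$ with $\sum_k\gamma_k=p^*$ and $F_k+H_k-\gamma_k\geq0$. These functions sum to zero on $K$, so the $k$-th one vanishes on $K_k$.

Extend and mollify each $h_k$ at scale $r$. Then restore its values on $\Pi_{S_k}(K)$ by adding $O(r)$ multiples of fixed bump functions. Now $F_k+H_k-\gamma_k$ is smooth, vanishes on $K_k$, is at least $-Cr$, and has second derivatives bounded by $C/r$. Apply Lemma \ref{lem:repair} in the $k$-th subsystem with $\varepsilon=Cr$. Since $r\log(1/r)\to0$, for small $r$ we obtain smooth $w_k$ with
\[
G_k+\Delta(v_k+w_k)+H_k-\gamma_k\geq\tfrac12\eta_0\rho_k ,
\]
and the left side vanishes on $K_k$.

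Finally approximate $v_k+w_k$ and $h_k$ in $C^2$ by polynomials with the same values and gradients on the projections of $K$. The left side changes by a function that is small in $C^2$ and vanishes to first order on $K_k$. So it becomes a polynomial that is at least $\frac14\eta_0\rho_k$ and vanishes on $K_k$. By (b) it lies in $\QQ_d(X_{I_k})$ for large $d$, and thus $s_d=p^*$. For $N=1$ the function $V$ itself is separable, so the defect is negative and the same argument gives $p_d=p^*$.

3. Suppose $s_d=p^*$ for some $d$. Consider the infimum of the coefficient norms of the feasible points of (\ref{eq:sos}) with value at least $p^*-\varepsilon$. It is a finite semialgebraic function of $\varepsilon>0$, so it is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$ \cite[Section 2.6]{BCR}. Then $e(B)$ decays like a power of $B$, which contradicts Theorem \ref{thm:main}.

Now let $f$ be an expanding polynomial map of $\T^n$. Each component is a Laurent polynomial of modulus one on the torus. It is therefore a unit of the ring of Laurent polynomials, hence a monomial. So $f$ is affine in the angles.

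Take a feasible point of (\ref{eq:sos}). We may assume $\sum_l\gamma_l\geq p^*-1$. Fix $k\geq2$ and two invariant probability measures $m,m'$ of $f_{S_k}$. They lift to invariant measures $\mu,\mu'$ on $X$: take any lifts and pass to limit points of their time averages. Integrate the constraints of $k$ and its descendants against $\mu'$, integrate the others against $\mu$, and add. All $v_l$ and all $h_l$ with $l\neq k$ drop out, and we get
\begin{equation}\label{eq:osc}
\osc(h_k)\leq\sum_l\|G_l\|_\infty-\sum_l\gamma_l\leq C .
\end{equation}
By Lemma \ref{lem:bernstein} we can replace $h_k$ by $\tilde h_k$ with $\Lip(\tilde h_k)\leq d^C$, without changing its integral against any invariant measure. Thus $G_k+\tilde H_k$ has integral at least $\gamma_k$ against every invariant probability measure of $f_{I_k}$. By (c) there are $u_k$ with $\Lip(u_k)\leq d^C$ and $G_k+\tilde H_k+\Delta u_k\geq\gamma_k$. Summing over $k$ gives $p^*-\sum_k\gamma_k\geq e(d^C)$. By Theorem \ref{thm:main} this is at least $c/\log d$.
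\end{proof}

Polynomials are dense in $C^2$. So Theorems \ref{thm:open} and \ref{thm:sos} determine the worst case rate for expanding maps, and show that it is attained robustly.

\begin{corollary}
Let $f$ be an expanding polynomial map of $\T^n$, and let the $I_k$ be as in Theorem \ref{thm:open}. For every large $D$ there is a non-empty open set of separable polynomial costs of degree at most $D$ for each of which, for all large $d$,
\[
p_d=p^*\qquad\text{and}\qquad\frac c{\log d}\leq p^*-s_d\leq\frac C{\log d}.
\]
\end{corollary}

\subsection{A quadratic example}

The same gap occurs for the simplest sparsity pattern in \cite{SK}, in which one scalar state drives two others. The cost below is not nondegenerate, and we argue directly. On $X=[-1,1]^3$, described by $1-x^2,1-y^2,1-z^2\geq0$, consider
\begin{equation}\label{eq:ex}
x^+=2x^2-1,\qquad y^+=\tfrac12(1-x^2)-xy,\qquad z^+=\tfrac12(1-x^2)-xz .
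\end{equation}
The cube is invariant because $\frac12(1-x^2)+|x|\leq1$. The subsystems are $(x,y)$ and $(x,z)$, with costs $G_1=(1-x^2)y$ and $G_2=-(1-x^2)z$.

\begin{theorem}\label{thm:example}
For this problem $p_4=p^*=0$, whereas $c/\log d\leq p^*-s_d\leq C/\log d$ for all large $d$.
\end{theorem}

\begin{proof}
We have $y^+-z^+=-x(y-z)$. So for $\beta>0$ and $V=-\beta(y-z)^2$,
\[
G+\Delta V+\frac1{4\beta}=\beta(1-x^2)\Big(y-z+\frac1{2\beta}\Big)^2+\frac{x^2}{4\beta}\in\QQ_4(X).
\]
The fixed point $(1,0,0)$ has cost zero, so $p_4=p^*=0$. The function $u=-2|y-z|$ satisfies $G+\Delta u\geq0$, and Theorem \ref{thm:sos} gives the upper bound.

For the lower bound we write $x=\cos2\pi\theta$, so that $\theta$ evolves by doubling. Let $\Theta_\tau$ be the cycle $\theta_t=2^t/(2^\tau-1)$, $0\leq t<\tau$. The return map of $y$ over it sends $[-1,1]$ to itself, so there is a $\tau$-periodic response $y_t$. Let $c_\tau:=\sum_{t<\tau}(1-x_t^2)y_t$. Let $z_t$ be the corresponding response over $\Theta_{\tau+1}$.

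Put $\varphi_t:=2\pi2^{t-\tau}$. For $0\leq t<\tau$, both $y_t$ and $z_{t+1}$ are driven by $\cos\varphi_t+O(2^{-\tau})$. Up to this error, the last two values of $x$ in either cycle are $0$ and $-1$, which set the response to $\frac12$. The first value is $1$, which changes its sign. Hence $y_0=\frac12+O(2^{-\tau})$ and $z_1=-\frac12+O(2^{-\tau})$, and
\[
y_t-z_{t+1}=\prod_{s<t}(-\cos\varphi_s)+O(\tau2^{-\tau})=(-1)^t\frac{\sin\varphi_t}{2^t\sin\varphi_0}+O(\tau2^{-\tau}).
\]
Multiply by $\sin^2\varphi_t$, sum over $t$ and substitute $t=\tau-1-j$. As $\tau\to\infty$ through odd values,
\[
c_\tau-c_{\tau+1}\longrightarrow\sum_{j\geq1}(-1)^jb_j,\qquad b_j:=\frac{\sin^3(\pi2^{-j})}{\pi2^{-j}} .
\]
Since $b_j/b_{j+1}=4\cos^3(\pi2^{-j-1})>1$, the limit is at most $b_2-b_1=-(2-\sqrt2)/\pi<-\frac16$.

Take a feasible point of (\ref{eq:sos}) with $\gamma_1+\gamma_2\geq-1$, and put $h(\theta):=h_2(\cos2\pi\theta)$. Sum the first constraint over the orbit $(x_t,y_t)$ and the fixed point $(1,0)$. Sum the second over the orbit above $\Theta_{\tau+1}$. This gives
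\begin{equation}\label{eq:exsum}
(\tau+1)(\gamma_1+\gamma_2)\leq c_\tau-c_{\tau+1}+\sum_{\Theta_{\tau+1}}h-\sum_{\Theta_\tau\cup\{0\}}h .
\end{equation}
The proof of (\ref{eq:osc}) applies unchanged and gives $\osc(h)\leq C$ for the doubling map. By Lemma \ref{lem:bernstein} we may replace $h$ in (\ref{eq:exsum}) by a function with Lipschitz constant $d^C$. The points of $\Theta_{\tau+1}$ and of $\Theta_\tau\cup\{0\}$ can be paired at distances $O(2^{-\tau})$. So for large odd $\tau$ the right side is at most $-\frac16+C\tau2^{-\tau}d^C$. An odd $\tau$ of order $\log d$ makes this less than $-\frac1{12}$.
\end{proof}

\subsection{Hardness for many subsystems}

One might hope that a different decomposition method keeps the mild dependence on $N$ and avoids the exponential dependence on the accuracy. The next theorem excludes this unless P$=$NP. The reduction is in the spirit of the hardness of intersecting finite automata \cite{Kozen}.

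\begin{theorem}\label{thm:np}
Let $f$ be multiplication by $4$ on $\T^{N+1}$, with states $(x,y_1,\dots,y_N)$ and subsystems $(x,y_k)$. Let trigonometric polynomials $G_k(x,y_k)$ be given by the full lists of their rational coefficients, and let an integer $q$ be given in unary. It is NP-hard to compute $p^*$ up to an error $1/q$.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $m$ variables and $N$ clauses, and put $b:=\lceil\log_2(m+1)\rceil+2$. For a variable $i$ and a bit $u$, let $[i,u]$ be the word of length $b$ made of the digit $2$, the binary digits of $i$, and $u$. Let $\Lambda\subset[0,\frac23]$ be the set of numbers whose expansion in base $4$ is a tail of a sequence
\[
[1,u_1]\cdots[m,u_m]\,[1,u_1']\cdots[m,u_m']\cdots
\]
with arbitrary bits. This set is compact and invariant. The digit $3$ is not used, so two points of $\Lambda$ at distance less than $4^{-j}/3$ share their first $j$ digits.

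Number the literals of each clause by $r=0,1,2$. Let $\Lambda_{k,r}$ consist of the points of $\Lambda$ that do not begin with the word $[i,u]$ falsifying literal $r$ of clause $k$. The points $r/3$ are fixed by multiplication by $4$. Define
\[
g_k(x,y_k):=\dist\Big((x,y_k),\ \bigcup_{r=0}^2\Lambda_{k,r}\times\{r/3\}\Big).
\]
If the formula is satisfiable, let $x$ repeat a satisfying assignment and let $y_k=r/3$ for a true literal $r$ of clause $k$. This is a periodic orbit on which $\sum_kg_k=0$.

Conversely, put $\delta:=4^{-2b}/20$ and $\tau:=(m+1)b$. Suppose that along $\tau$ consecutive points of some orbit all $g_k$ are below $\delta$. Choose $\xi_t\in\Lambda$ within $\delta$ of $x_t$. Then $4\xi_t$ and $\xi_{t+1}$ are within $5\delta$ of each other, so they share $2b$ digits. One of the first $b$ points $\xi_t$ begins with the digit $2$. If $\xi_t$ begins with $[i,u]$, then $\xi_{t+b}$ begins with a word for the cyclically next variable. So for every $i$ there is a time $t_i$ in the segment at which $\xi_{t_i}$ begins with some $[i,u_i]$.

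Each $y_k$ stays within $\delta$ of one and the same point $r_k/3$, because $5\delta<\frac13$. So $x_t$ stays within $\delta$ of $\Lambda_{k,r_k}$, and each $\xi_{t_i}$ shares its first $b$ digits with a point of $\Lambda_{k,r_k}$. Thus the assignment $(u_i)$ makes literal $r_k$ of clause $k$ true, for every $k$. It follows that for an unsatisfiable formula every invariant probability measure gives $\sum_kg_k$ an integral of at least $\delta/\tau$.

The number $\tau/\delta$ is polynomial in $m$. The $g_k$ are $1$-Lipschitz. They can be evaluated to inverse polynomial accuracy in polynomial time, by listing the admissible initial words of logarithmic length. So Fej\'er means give, in polynomial time, rational trigonometric polynomials $G_k$ with $|G_k-g_k|\leq\delta/(5N\tau)$. Computing $p^*$ for $\sum_kG_k$ up to $\delta/(5\tau)$ decides satisfiability.
\end{proof}

\section{Conclusion}

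The decomposition of \cite{SK} is exact for measures, but it need not be stable under truncation. For nondegenerate costs the defect decides which is the case, apart from the borderline value zero. If the extremal measures are determined by their marginals, the sparse hierarchy converges finitely, like the dense one. If they are not, it may have to resolve an orbit that no single subsystem recognizes as a transition, and then its certificates become exponentially steep. The static rates of \cite{KMR} therefore have no general counterpart for invariant measures.

Several questions remain open. For a general polynomial system with positive defect we have shown that no level is exact and that the Lipschitz constants of the certificates grow exponentially. The lower bound in terms of the degree alone is proved only for expanding torus maps and for (\ref{eq:ex}). We do not know the precise rate when the defect is zero. We have not shown that nondegenerate costs are typical within $\Sep$, and we have not treated continuous time.

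\end{document}
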